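# How Long Does Myopic Adjustment Take to Reach a Minimal Curb Set?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kosfeld, Droste, and Voorneveld (2002) proved that their myopic adjustment process concentrates asymptotically on the minimal curb sets of a finite game. We sharpen this theorem by estimating the expected time after which play stays in one minimal curb set forever, for a fixed game and a step size $\theta\to0$. For two-player games we find the exact limit of $\theta^2$ times this expectation from every initial state. With $d\ge2$ minimal curb sets, the worst initial state gives $4(d-1)\log\frac{d}{d-1}$. For $n\ge3$ players the expected time is at most $\exp((\kappa_n+o(1))/\theta)$, where $\kappa_n>0$ is an explicit integral that depends only on $n$. No smaller constant is valid for all $n$-player games and initial states, even if best replies are unique and the only minimal curb set is a strict Nash equilibrium. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

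## 1 Introduction

In this paper, we study the speed of the adjustment process of Kosfeld, Droste, and Voorneveld (2002), henceforth KDV. In every period each player draws a pure strategy from his mixed strategy. He then moves a fraction $\theta$ of his probability mass to the best replies against the profile he has just observed.

The general convergence theorem of KDV, their Proposition 9, says that the limiting average distribution of the process is carried by the minimal curb sets. Here and below, a curb set is a product set that contains all best replies to its own pure profiles. The theorem gives no waiting time. This matters because the process is linked to best-reply matching through a limit of small steps, and the long run may then be very distant.

We consider the *absorption time* $T$, the first period from which all play lies in a single minimal curb set. Its expectation is finite for every finite game and every $\theta\in(0,1)$, which implies the theorem of KDV. Our main results describe this expectation for a fixed game as $\theta\to0$.

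With two players, the probability $y_C$ of absorption in the minimal curb set $C$ is an explicit affine function of the initial state. Theorem 8 shows that, uniformly in the initial state,
$$\theta^2E[T]\longrightarrow-4\sum_C(1-y_C)\log(1-y_C).$$

With $n\ge3$ players, absorption can be exponentially slow. Let $t_G(\theta)$ be the supremum of $E[T]$ over the initial states of the game $G$. Theorems 11 and 14 together show that
$$\sup_G\,\limsup_{\theta\to0}\theta\log t_G(\theta)=\sup_G\,\liminf_{\theta\to0}\theta\log t_G(\theta)=\kappa_n:=n\int_0^1p_n(x)\,dx .$$
The suprema run over all finite $n$-player games, and $p_n(x)$ is the positive solution $p$ of
$$1+nx^{n-1}(1-x)(e^p-1)+x^n(e^{np}-1)=e^{npx}.$$
Thus the exponent stays bounded however many strategies there are. The constant satisfies $0<\kappa_n<n\pi^2/6$ and $\kappa_n/n\to\pi^2/6$.

The proof of KDV uses Norman's (1968, 1972) theory of distance-diminishing processes with a fixed step size. Finiteness of $E[T]$ is close in spirit to that theory, and our contribution lies in the dependence on $\theta$. Hurkens (1995) proves convergence to minimal curb sets for players with finite memory. Aurell and Karreskog (2020) study a related two-player process with recency-weighted sampling and mistakes. Their results concern ergodicity and the concentration of the invariant distribution.

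The two-player analysis uses the best-reply matrix introduced in a remark of KDV and in Hofbauer's argument in their appendix. The remaining ideas come from population genetics. The sum above is, up to scale, the mean fixation time of the neutral Wright–Fisher diffusion (Littler, 1975). Diffusion limits of linear learning models go back to Norman (1972), and the separation of time scales is in the spirit of Ethier and Nagylaki (1980). Buss and Clote (2004) obtain entropy and square-root bounds on fixation times directly for discrete chains, and we also avoid passing to a diffusion.

The closest predecessor of the exponential estimates is Pemantle and Skyrms (2004). They show that discounted reinforcement can take exponentially long to become trapped, and they apply this to a model of three-person network formation. Expressing an escape rate as the integral of a root of a moment generating function is a known one-dimensional technique, and exponential test functions and changes of measure are standard tools (Freidlin and Wentzell, 1998). Sandholm and Staudigl (2018) develop large deviations for finite-population game dynamics whose choice probabilities are bounded away from zero. Our problem differs in that we optimize over all games, whose state spaces have unbounded dimension. The new steps are the reduction of this problem to one dimension and the construction of games with unique best replies for which the reduction is asymptotically tight.

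Section 2 recalls the model, and Section 3 proves that the expected absorption time is finite. Section 4 treats two players and Section 5 treats three or more. Section 6 lists open questions. One calculus lemma is proved in the appendix.

## 2 Model

A game $G$ has players $i\in N=\{1,\dots,n\}$, $n\ge2$, with finite strategy sets $S_i$. Put $S=\prod_iS_i$ and let $\Delta$ be the set of mixed-strategy profiles. Preferences matter only through the nonempty sets $B_i(s_{-i})\subset S_i$ of best replies to pure profiles. Let $\beta_i(s_{-i})$ be the uniform distribution on $B_i(s_{-i})$.

Fix $\theta\in(0,1)$. In period $k=0,1,\dots$ the state is $\sigma^k\in\Delta$. The players draw $s_i^k$ from $\sigma_i^k$ independently, and
$$\sigma_i^{k+1}=(1-\theta)\sigma_i^k+\theta\beta_i(s^k_{-i}).\tag{1}$$
We write $P_\sigma$ and $E_\sigma$ when $\sigma^0=\sigma$. A profile $\sigma$ is a *best-reply matching equilibrium* (Droste *et al.*, 2003) if $\sigma_i=\sum_{s_{-i}}\sigma_{-i}(s_{-i})\beta_i(s_{-i})$ for all $i$.

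A nonempty product set $C=\prod_iC_i$ is *curb* if $B_i(s_{-i})\subset C_i$ for all $s\in C$ and $i\in N$. This is the ordinal version, used by KDV, of the notion of Basu and Weibull (1991). Let $\mathcal C(G)$ be the collection of minimal curb sets, and let $\Delta(C)$ be the set of mixed profiles supported in $C$. Distinct minimal curb sets are disjoint, because a nonempty intersection of curb sets is curb.

If $C$ is curb and $s^k,\dots,s^{k+j-1}\in C$, then (1) gives
$$1-\sigma_i^{k+j}(C_i)=(1-\theta)^j\bigl(1-\sigma_i^k(C_i)\bigr).\tag{2}$$

**Definition 1** *The absorption time $T$ is the least $k$ for which some $C\in\mathcal C(G)$ contains $s^j$ for all $j\ge k$. Play is then said to be absorbed in $C$. If there is no such $k$, then $T=\infty$. We put $t_G(\theta)=\sup_{\sigma\in\Delta}E_\sigma[T]$.*

In one-step calculations, a prime denotes next period's value and expectations are conditional on the current state. Constants, including those in $O(\cdot)$, may depend on the game and on auxiliary parameters such as $\delta$. They never depend on $\theta$ or on the initial state. We use $0\log0=0$.

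## 3 Absorption in Finite Time

Since $T$ depends on the future, it is not a stopping time. The first lemma shows that a restart argument is nevertheless available.

**Lemma 2** *Let $m$ be a nonnegative integer. If $P_\sigma(T\le m)\ge\alpha>0$ for all $\sigma$, then $t_G(\theta)\le(m+n\theta^{-2})/\alpha$.*

**Proof.** Let $D$ be the least $j\ge0$ such that $s^m,\dots,s^{m+j}$ do not lie in a common minimal curb set. Then $\{D=\infty\}=\{T\le m\}$. By (2), $P_\sigma(D=j)\le n(1-\theta)^j$, so
$$E_\sigma[(D+1)\mathbf 1_{D<\infty}]\le n\theta^{-2}.$$
On $\{D<\infty\}$, the time $T$ is at most $m+D+1$ plus the absorption time of the process restarted at the stopping time $m+D+1$. By the strong Markov property, $t_r=\sup_\sigma E_\sigma[\min(T,r)]$ satisfies $t_r\le m+n\theta^{-2}+(1-\alpha)t_r$. Solve for $t_r$ and let $r\to\infty$. $\square$

The next lemma shows that the probability of an early visit to a minimal curb set is at worst polynomially small as $\theta\to0$.

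**Lemma 3** *For every $\sigma$ there are $C\in\mathcal C(G)$ and $r<|S|$ such that*
$$P_\sigma(s^r\in C)\ge\alpha_0(\theta):=\left(\frac{\theta^n(1-\theta)^{n|S|}}{|S|}\right)^{|S|}.$$

**Proof.** Choose $a^0\in S$ with $\sigma_i(a_i^0)\ge1/|S_i|$ for all $i$. Define product sets by $Z^0=\{a^0\}$ and $Z_i^{t+1}=Z_i^t\cup\bigcup_{s\in Z^t}B_i(s_{-i})$. They increase to a curb set. List its elements without repetition as $a^0,a^1,\dots$, placing those of $Z^t$ before those of $Z^{t+1}\setminus Z^t$. Some $a^r$ with $r<|S|$ belongs to a minimal curb set.

Each $a_i^j$ equals $a_i^0$ or is a best reply to an earlier profile on the list. So if $a^0,\dots,a^{j-1}$ have been played, then $\sigma_i^j(a_i^j)\ge\theta(1-\theta)^{|S|}/|S_i|$. Multiply over $i\in N$ and $j\le r$. $\square$

**Proposition 4** *For every finite game $G$ and every $\theta\in(0,1)$, $t_G(\theta)<\infty$.*

**Proof.** By (2), after a visit to $C$ play stays there forever with conditional probability at least $\prod_{j\ge1}(1-(1-\theta)^j)^n>0$. Apply Lemma 3, and then Lemma 2 with $m=|S|$. $\square$

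In particular, the distance from $\sigma^k$ to $\bigcup_{C\in\mathcal C(G)}\Delta(C)$ tends to zero almost surely. Every weak limit of the distributions of $\sigma^k$, or of their averages, is therefore carried by this closed set. This recovers Proposition 9 of KDV.

## 4 Two-Player Games

Throughout this section $n=2$.

### 4.1. Selection and Time Averages

Let $V$ be the disjoint union of $S_1$ and $S_2$. Let $Q$ be the stochastic matrix on $V$ whose row $a$ is the uniform distribution on the other player's best replies to $a$. A nonempty subset of $V$ is closed under $Q$ exactly when it has the form $C_1\cup C_2$ with $C$ curb. Hence the recurrent classes of $Q$ correspond to the minimal curb sets. We call a strategy recurrent or transient according to its status in this chain.

For $C\in\mathcal C(G)$, let the row vector $\pi_C$ be the stationary distribution on the class of $C$. It gives mass $1/2$ to each $S_i$. Let $h_C(a)$ be the probability that the chain started at $a$ enters this class. Then $Qh_C=h_C$ and $\sum_Ch_C=1$.

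We identify $\sigma$ with the row vector $z=\frac12(\sigma_1,\sigma_2)$ and put
$$y_C(\sigma)=zh_C .$$
The best-reply matching condition reads $zQ=z$. As KDV observe, $\pi_C$ is therefore the only best-reply matching equilibrium in $\Delta(C)$. With $\Lambda=Q-I$, rule (1) gives
$$z'=z+\theta(z\Lambda+\zeta),\qquad y_C'=(1-\theta)y_C+\theta\,\frac{h_C(s_1)+h_C(s_2)}2,\tag{3}$$
where $\zeta$ is bounded and has conditional mean zero. In particular, $y_C(\sigma^k)$ is a martingale.

**Proposition 5** *Let $n=2$, $\theta\in(0,1)$, and $\sigma^0=\sigma$. Play is absorbed in $C\in\mathcal C(G)$ with probability $y_C(\sigma)$. Almost surely on that event, $\frac1k\sum_{j<k}\sigma^j$ converges to the best-reply matching equilibrium in $\Delta(C)$.*

**Proof.** By Proposition 4 and (2), the bounded martingale $y_C(\sigma^k)$ converges to the indicator of absorption in $C$. This proves the first claim.

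Now sum the first equation of (3) over $k$ periods and divide by $k$. The strong law for bounded martingale differences gives $(\frac1k\sum_{j<k}z^j)\Lambda\to0$ almost surely. On the event of absorption in $C$, every limit point of the averages is thus stationary and supported in the class of $C$. So it equals $\pi_C$. $\square$

### 4.2. The Expected Absorption Time

Put $\Pi=\sum_Ch_C\pi_C$ and $w=z(I-\Pi)$. The vector $w$ is the deviation of $z$ from the best-reply matching equilibrium $z\Pi=\sum_Cy_C\pi_C$. We first show that its Euclidean norm is small on average.

**Lemma 6** *There is a constant $K$ such that every stopping time $\tau$ with finite mean satisfies*
$$E_\sigma\sum_{k<\tau}|w^k|\le K\bigl(\theta^{1/2}E_\sigma[\tau]+\theta^{-3/2}\bigr).$$

**Proof.** The matrix $\Pi$ is a projection that commutes with $Q$. The left eigenvectors of $Q$ for the eigenvalue $1$ are combinations of the $\pi_C$, and all eigenvalues of $Q$ lie in the closed unit disk. Hence, on the invariant subspace $U=\{w:w\Pi=0\}$, all eigenvalues of $\Lambda$ have negative real part. The inner product
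$$\langle w,\tilde w\rangle=\int_0^\infty(we^{t\Lambda})\cdot(\tilde we^{t\Lambda})\,dt$$
on $U$ satisfies $2\langle w,w\Lambda\rangle=-|w|^2$. Since $w'=w+\theta(w\Lambda+\zeta(I-\Pi))$ and $w$ is bounded,
$$E\langle w',w'\rangle\le\langle w,w\rangle-\theta|w|^2+O(\theta^2).$$
Summing up to $\tau$ gives $E_\sigma\sum_{k<\tau}|w^k|^2=O(\theta^{-1}+\theta E_\sigma[\tau])$. Now use $|w|\le\theta^{1/2}+\theta^{-1/2}|w|^2$. $\square$

Let $f(y)=-(1-y)\log(1-y)$ and
$$F(\sigma)=\sum_{C\in\mathcal C(G)}f(y_C(\sigma)).$$
Since $0\le f(y)\le y$, we have $0\le F\le1$. Let $\tau_\delta$ be the first period in which $\max_Cy_C\ge1-\delta$. By (2),
$$\tau_\delta\le T+\lceil\theta^{-1}\log(1/\delta)\rceil,\tag{4}$$
so $\tau_\delta$ has finite mean.

**Lemma 7** *For $0<\delta<1/e$,*
$$\limsup_{\theta\to0}\,\sup_\sigma\bigl|\theta^2E_\sigma[\tau_\delta]-4F(\sigma)\bigr|\le4\delta\log(e/\delta).$$

**Proof.** By (3), the conditional variance of $y_C'$ is $\frac{\theta^2}4\sum_i\operatorname{Var}_{\sigma_i}(h_C)$. The sum is a polynomial in $z$, and at the state $z\Pi$ it equals $2y_C(1-y_C)$. Therefore
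$$E(y_C'-y_C)^2=\tfrac12\theta^2y_C(1-y_C)+O(\theta^2|w|).$$

Let $\theta\le\delta/2$. Before $\tau_\delta$, both $y_C$ and $y_C'$ lie in $[0,1-\delta/2]$, where $f'''$ is bounded. As $f''(y)=-1/(1-y)$ and $\sum_Cy_C=1$, Taylor's formula gives
$$EF(\sigma')-F(\sigma)=-\tfrac14\theta^2+O(\theta^2|w|+\theta^3).$$
Sum up to $\tau_\delta$ and apply Lemma 6 to obtain
$$\theta^2E_\sigma[\tau_\delta]\bigl(1+O(\theta^{1/2})\bigr)=4F(\sigma)-4E_\sigma F(\sigma^{\tau_\delta})+O(\theta^{1/2}).$$
At time $\tau_\delta$ the largest $y_C$ contributes at most $\delta\log(1/\delta)$ to $F$, and the others together contribute at most $\delta$. The claim follows. $\square$

To obtain the first main result, we show that the time remaining after $\tau_\delta$ is negligible when $\delta$ is small.

**Theorem 8** *Let $G$ be a finite two-player game with $d$ minimal curb sets. Then*
$$\lim_{\theta\to0}\,\sup_{\sigma\in\Delta}\bigl|\theta^2E_\sigma[T]-4F(\sigma)\bigr|=0.$$
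*If $d\ge2$, then $\theta^2t_G(\theta)\to4(d-1)\log\frac d{d-1}$. If $d=1$, then $t_G(\theta)=O(\theta^{-1}\log\theta^{-1})$ as $\theta\to0$.*

**Proof.** Let $T_0$ be the first period from which only recurrent strategies are played. Let $T_1$ be the first period from which, for some fixed $C$, only strategies with $h_C=1$ are played. A recurrent strategy with $h_C=1$ belongs to the class of $C$. Hence
$$T_1\le T\le T_0+T_1.\tag{5}$$

*Step 1: transient strategies.* If there are none, then $T_0=0$. Otherwise, let $v(a)$ be the expected number of steps that the chain $Q$ needs to reach a recurrent strategy from $a$, and put $c=1/\max v$. Then $Qv\le(1-c)v$, so (3) gives $E_\sigma[z^kv]\le(1-c\theta)^k/c$. Since $v\ge1$ on transient strategies, a union bound over the periods $j\ge k$ yields
$$P_\sigma(T_0>k)\le\min\left\{1,\frac{2(1-c\theta)^k}{c^2\theta}\right\}.$$
Thus $E_\sigma[T_0]=O(\theta^{-1}\log\theta^{-1})$. If $d=1$, then $T_1=0$ and $F=0$, and we are done. Assume from now on that $d\ge2$.

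*Step 2: a square-root estimate.* Let $\gamma$ be the smallest positive number of the form $1-h_C(a)$, with $C\in\mathcal C(G)$ and $a\in V$. Fix $C$ and put $u=1-y_C$. By (3), $u'=(1-\theta)u+\theta g$, where
$$g=1-\tfrac12\bigl(h_C(s_1)+h_C(s_2)\bigr)\in\{0\}\cup[\gamma/2,1],\qquad Eg=u.$$
Suppose that $\theta^2\le u\le\gamma/4$. Then $E(g-u)^2\ge\gamma u/2-u^2\ge\gamma u/4$. Moreover, $(\sqrt{u'}+\sqrt u)^2\le4(u+\theta)$ and $u+\theta\le2\sqrt u$. Consequently
$$\sqrt u-E\sqrt{u'}=\frac{E(\sqrt{u'}-\sqrt u)^2}{2\sqrt u}\ge\frac{\gamma\theta^2\sqrt u}{32(u+\theta)}\ge\frac{\gamma\theta^2}{64}.\tag{6}$$

*Step 3: the final phase.* Let $0<\delta<\gamma/8$, and start from a state with $u\le\delta$. Let $\rho$ be the first period in which $u<\theta^2$ or $u>\gamma/4$. By (6) and the martingale property of $u$,
$$E[\rho]\le\frac{64\sqrt\delta}{\gamma\theta^2},\qquad P(u^\rho>\gamma/4)\le\frac{4\delta}\gamma .$$

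On $\{u^\rho<\theta^2\}$, let $D$ be the least $j\ge0$ such that $g>0$ in period $\rho+j$. While $g=0$, the variable $u$ shrinks by the factor $1-\theta$ in each period. Also, the conditional probability of $g>0$ is at most $2u/\gamma$. Given the past at time $\rho$, the event $\{D=j\}$ therefore has probability at most $2\theta^2(1-\theta)^j/\gamma$. It follows that $\{D<\infty\}$ has conditional probability at most $2\theta/\gamma$, and that $(D+1)\mathbf 1_{D<\infty}$ has conditional mean at most $2/\gamma$.

If $u^\rho<\theta^2$ and $D=\infty$, then $T_1\le\rho$. If $u^\rho<\theta^2$ and $D<\infty$, we restart the process at $\rho+D+1$. In the remaining case we restart it at $\rho$.

For an arbitrary initial state, apply this argument from time $\tau_\delta$. With $t_1=\sup_\sigma E_\sigma[T_1]$, which is finite by Proposition 4, we obtain
$$E_\sigma[T_1]\le E_\sigma[\tau_\delta]+\frac{64\sqrt\delta}{\gamma\theta^2}+\frac2\gamma+\frac{4\delta+2\theta}\gamma\,t_1 .\tag{7}$$

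*Step 4: conclusion.* Take the supremum in (7) for one fixed $\delta$. By Lemma 7, $\theta^2t_1$ stays bounded as $\theta\to0$. Now multiply (7) by $\theta^2$, let $\theta\to0$, and then let $\delta\to0$. Together with Lemma 7, Step 1, and (5), this gives $\theta^2E_\sigma[T]\le4F(\sigma)+o(1)$ uniformly in $\sigma$. The reverse inequality follows in the same way from (4) and Lemma 7.

Finally, every probability vector $(y_C)$ is attained, namely at $z=\sum_Cy_C\pi_C$. By concavity of $f$, the maximum of $F$ is $d\,f(1/d)=(d-1)\log\frac d{d-1}$. $\square$

As an illustration, take a $2\times2$ coordination game in which both players start at $(\frac12,\frac12)$. KDV point out that this state is stable for the deterministic approximation, although the stochastic process ends in a strict equilibrium. By Theorem 8, absorption takes $(4\log2+o(1))\theta^{-2}$ periods on average.

## 5 Games with Three or More Players

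A player is certain to reinforce his part of a curb set when all his opponents play in it. To record this, define for $\omega\in\{0,1\}^n$
$$R_i(\omega)=\prod_{j\ne i}\omega_j,\qquad Y(\omega)=\sum_iR_i(\omega)\in\{0,1,n\}.$$
For $\xi\in[0,1]^n$, let $\mu_\xi$ be the law of independent Bernoulli variables with means $\xi_1,\dots,\xi_n$. Write $\mu_x$ when all means equal $x$. Put
$$M(x,p)=E_{\mu_x}e^{pY}=1+nx^{n-1}(1-x)(e^p-1)+x^n(e^{np}-1)$$
and
$$H(x,p)=\log M(x,p)-npx .$$
The following facts are verified in the appendix.

**Lemma 9** *Let $n\ge3$. For $0<x<1$, the function $H(x,\cdot)$ has exactly one positive zero $p_n(x)$. It is negative on $(0,p_n(x))$, and $\partial_pH(x,p_n(x))>0$. The function $p_n$ is continuous on $(0,1)$. The constant $\kappa_n=n\int_0^1p_n(x)\,dx$ satisfies $0<\kappa_n<n\pi^2/6$ and $\kappa_n/n\to\pi^2/6$ as $n\to\infty$.*

The role of the third player is visible in the derivative $\partial_pH(x,0)=n(x^{n-1}-x)$, which vanishes for $n=2$ and is negative for $n\ge3$. For the rest of this section, $n\ge3$.

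### 5.1. An Upper Bound for All Games

We first estimate the probability that a curb set with small weight comes to dominate play.

**Lemma 10** *Fix $0<\delta<1/4$. There are integers $k_\theta=O(1/\theta)$ such that, uniformly over curb sets $C$ and states $\sigma$ with $\min_i\sigma_i(C_i)\ge\delta$,*
$$P_\sigma\Bigl(\min_i\sigma_i^{k_\theta}(C_i)\ge1-2\delta\Bigr)\ge\exp\left(-\frac{\kappa_n+o(1)}\theta\right)\qquad\text{as }\theta\to0 .$$

**Proof.** Consider the auxiliary chain with $\xi^0=(\delta,\dots,\delta)$ and
$$\xi_i^{k+1}=(1-\theta)\xi_i^k+\theta R_i(\omega^k),\tag{8}$$
where $\omega^k$ is drawn from $\mu_{\xi^k}$. Couple it with the adjustment process through independent uniform variables $U_i^k$, so that $\omega_i^k=1$ exactly when $U_i^k\le\xi_i^k$, and $s_i^k\in C_i$ exactly when $U_i^k\le\sigma_i^k(C_i)$. Since $C$ is curb, induction gives $\sigma_i^k(C_i)\ge\xi_i^k$ for all $i$ and $k$. It suffices to prove the estimate for $\xi$.

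Because $H(x,p_n(x))=0$, the formula
$$\nu_x(\omega)=\mu_x(\omega)\exp\bigl(p_n(x)(Y(\omega)-nx)\bigr)$$
defines a probability distribution. By symmetry, every $R_i$ has $\nu_x$-mean
$$\lambda(x)=x+\tfrac1n\partial_pH(x,p_n(x)).$$
On $[\delta,1-\delta]$, the difference $\lambda(x)-x$ is continuous and positive. Set $x_0=\delta$ and $x_{k+1}=x_k+\theta(\lambda(x_k)-x_k)$. Let $k_\theta$ be the first index with $x_k\ge1-\delta$. Then $k_\theta=O(1/\theta)$.

Let $P$ be the law of $(\omega^k)_{k<k_\theta}$ in the auxiliary chain. Let $\tilde P$ be the law under which these variables are independent, with distributions $\nu_{x_k}$. In both cases define $\xi^k$ by (8). Under $\tilde P$, the variable $\xi_i^k$ has mean $x_k$ and variance at most $\theta^2\sum_{j\ge0}(1-\theta)^{2j}\le\theta$. By Chebyshev's inequality, the event $\mathcal A=\{\min_i\xi_i^{k_\theta}\ge1-2\delta\}$ satisfies $\tilde P(\mathcal A)\ge1-n\theta/\delta^2$.

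On every path and for all $k\le k_\theta$, both $\xi_i^k$ and $1-\xi_i^k$ are at least $\delta(1-\theta)^{k_\theta}$. This quantity stays bounded away from zero as $\theta\to0$. On this range, $\log\mu_\xi(\omega)$ is uniformly Lipschitz in $\xi$. Hence the relative entropy of $\tilde P$ with respect to $P$ is
$$\begin{aligned}
\operatorname{KL}(\tilde P\|P)&=\sum_{k<k_\theta}\tilde E\log\frac{\nu_{x_k}(\omega^k)}{\mu_{\xi^k}(\omega^k)}
=\sum_{k<k_\theta}\Bigl(np_n(x_k)(\lambda(x_k)-x_k)+O(\theta^{1/2})\Bigr)\\
&=\frac n\theta\sum_{k<k_\theta}p_n(x_k)(x_{k+1}-x_k)+O(\theta^{-1/2}).
\end{aligned}$$
The last sum converges to $\int_\delta^{1-\delta}p_n$, so $\operatorname{KL}(\tilde P\|P)\le(\kappa_n+o(1))/\theta$. Finally, the log-sum inequality for the partition $\{\mathcal A,\mathcal A^c\}$ gives
$$\tilde P(\mathcal A)\log\frac1{P(\mathcal A)}\le\operatorname{KL}(\tilde P\|P)+\log2 ,$$
and the claim follows. $\square$

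**Theorem 11** *Every finite game $G$ with $n\ge3$ players satisfies*
$$t_G(\theta)\le\exp\left(\frac{\kappa_n+o(1)}\theta\right)\qquad\text{as }\theta\to0 .$$

**Proof.** Fix $0<\delta<1/4$ and put $k_0=\lceil2\delta/\theta\rceil$. Take $\theta$ so small that $k_0\theta\le1$. Then $1-(1-\theta)^j\ge j\theta/2$ for $j\le k_0$. From any initial state, consider four successive events. Each probability below is conditional on the past.

First, play visits a minimal curb set $C$ in a period $r<|S|$, where $C$ and $r$ are given by Lemma 3. This has probability at least $\alpha_0(\theta)$, and $\theta\log\alpha_0(\theta)\to0$.

Second, the next $k_0$ profiles lie in $C$. By (2) and $k_0!\ge(k_0/e)^{k_0}$, this has probability at least
$$\prod_{j=1}^{k_0}(j\theta/2)^n\ge(\delta/e)^{nk_0}.$$
Afterwards every player $i$ puts mass at least $\delta$ on $C_i$.

Third, after $k_\theta$ further periods all these masses are at least $1-2\delta$. Lemma 10 bounds the probability of this event.

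Fourth, all later profiles lie in $C$. By (2), this has probability at least
$$\prod_{j\ge0}\bigl(1-2\delta(1-\theta)^j\bigr)^n\ge e^{-4n\delta/\theta}.$$

Together the four events imply $T\le|S|+k_0+k_\theta=O(1/\theta)$. Lemma 2 now gives
$$t_G(\theta)\le\exp\left(\frac{\kappa_n+2n\delta\log(e/\delta)+4n\delta+o(1)}\theta\right).$$
Since $\delta$ can be arbitrarily small, the theorem follows. $\square$

### 5.2. Staircase Games

The chain (8) never reinforces a player unless all his opponents play in $C$. A game whose only minimal curb set is $C\ne S$ cannot behave exactly like this, since some sequence of best replies must lead into $C$. To show that $\kappa_n$ is still optimal, we make that sequence long and easy to fall off.

The *staircase game* $\Gamma_{n,L}$, with $L\ge1$, has strategy sets $S_i=\{0,1,\dots,L\}$. Write $a^+=\max(a,0)$. For $0\le\ell\le L$, say that player $i$ *sees pattern $\ell$* if
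$$s_j=(\ell-1)^+\ \text{ for all }j<i\qquad\text{and}\qquad s_j=\ell\ \text{ for all }j>i.$$
In this case put $b_i(s_{-i})=(\ell-1)^+$. If he sees no pattern, put $b_i(s_{-i})=L$. The only patterns that coincide are patterns $0$ and $1$ of player $n$, and they prescribe the same value. Player $i$ earns $1$ if $s_i=b_i(s_{-i})$ and $0$ otherwise. Thus $b_i(s_{-i})$ is his unique best reply, and $\mathbf 0=(0,\dots,0)$ is a strict Nash equilibrium.

**Lemma 12** *For $n\ge3$, the game $\Gamma_{n,L}$ has the following properties.*

*(a) If $b_i(s_{-i})\le\ell<L$, then $s_j\le\ell+1$ for all $j\ne i$.*

*(b) If $s\ne\mathbf 0$, then $b_i(s_{-i})=L$ for some $i$.*

*(c) The only minimal curb set is $\{\mathbf 0\}$.*

**Proof.** Part (a) follows directly from the definition.

For (b), suppose that every player sees a pattern. The pattern of player 1 gives $s_2=\dots=s_n$, and that of player $n$ gives $s_1=\dots=s_{n-1}$. Since $n\ge3$, all coordinates equal some $\ell$. The pattern of player 2 then requires $\ell=(\ell-1)^+$, so $s=\mathbf 0$.

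For (c), call a profile a *stair* if it has the form $(\ell-1,\dots,\ell-1,\ell,\dots,\ell)$ with $1\le\ell\le L$, where either block may be empty. A stair other than $\mathbf 0$ can be written with a nonempty second block. The best reply of the first player in that block turns it into a stair with a smaller sum. So a curb set that contains a stair contains $\mathbf 0$.

Now let a curb set $C$ contain a profile other than $\mathbf 0$. By (b), it contains a profile in which some player $j$ uses $L$. Let the other players switch to their best replies, one after another. The profile stays in $C$. If one of them sees a pattern at his turn, then it is pattern $L$ because $s_j=L$, and his switch produces a stair. If none of them does, the final profile is the stair $(L,\dots,L)$. Hence every curb set contains $\mathbf 0$. $\square$

The next inequality shows that unequal weights across players offer no shortcut.

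**Lemma 13** *Let $p\ge0$, $\xi\in[0,1]^n$, and $\bar\xi=\frac1n\sum_i\xi_i$. Then $E_{\mu_\xi}e^{pY}\le M(\bar\xi,p)$.*

**Proof.** Checking the three possible values of $Y$ gives
$$e^{pY}=1+(e^p-1)Y+\bigl(e^{np}-1-n(e^p-1)\bigr)\prod_j\omega_j .$$
Both coefficients are nonnegative. Maclaurin's inequalities state that $\sum_i\prod_{j\ne i}\xi_j\le n\bar\xi^{\,n-1}$ and $\prod_j\xi_j\le\bar\xi^{\,n}$, with equality when all $\xi_j$ coincide. Take expectations. $\square$

**Theorem 14** *Let $n\ge3$ and $\varepsilon>0$. For all sufficiently large $L$, the process in $\Gamma_{n,L}$ started at the pure profile $(L,\dots,L)$ satisfies*
$$\liminf_{\theta\to0}\theta\log E[T]\ge\kappa_n-\varepsilon .$$
*Hence the constant $\kappa_n$ in Theorem 11 cannot be lowered, even among games with unique best replies to pure profiles whose only minimal curb set is a strict Nash equilibrium.*

**Proof.** We may assume that $\varepsilon<\kappa_n$.

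*Step 1: constants.* Choose $0<\delta<1/4$ with $n\int_\delta^{1-\delta}p_n>\kappa_n-\varepsilon$, and put $\delta_1=\delta/(2n)$. Since $p_n$ is continuous and positive, there is a Lipschitz function $q:[0,1]\to(0,\infty)$ with
$$q<p_n\ \text{ on }[\delta,1-\delta_1],\qquad q\le\frac\delta{4n^2}\ \text{ on }[1-\delta_1,1],\qquad n\int_\delta^{1-\delta}q\ge\kappa_n-\varepsilon .$$
Put $W(x)=n\int_0^xq$, $q_0=\min q$, and $A=\exp(n\max q)$.

By Lemma 9, $H(x,q(x))<0$ on $[\delta,1-\delta_1]$. By compactness there are $\gamma\in(0,\delta_1)$ and $c\in(0,q_0\delta/8]$ such that
$$e^{-nq(x)x}M(\tilde x,q(x))\le1-2c\qquad\text{whenever }\delta\le x\le1-\delta_1\text{ and }x\le\tilde x\le x+\gamma.\tag{9}$$
Put $\eta=nq_0\gamma/2$. None of these choices involves $L$. Fix any integer $L\ge W(1)/\eta$.

*Step 2: a test function.* For $0\le\ell\le L$, define
$$X_\ell=\frac1n\sum_i\sigma_i(\{0,\dots,\ell\}),\qquad\Phi_\ell=\exp\left(\frac{W(X_\ell)-\ell\eta}\theta\right),\qquad\Phi=\sum_{\ell=0}^L\Phi_\ell .$$
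Let $Y_\ell$ be the number of players with $b_i(s_{-i})\le\ell$. By (1), $X_\ell'-X_\ell=\theta(Y_\ell/n-X_\ell)$. The derivative of $W$ is the Lipschitz function $nq$, so
$$\Phi_\ell'\le A\Phi_\ell\qquad\text{and}\qquad\Phi_\ell'\le\Phi_\ell\exp\bigl(q(X_\ell)(Y_\ell-nX_\ell)+O(\theta)\bigr).\tag{10}$$

*Step 3: its drift.* Suppose that $X_0\le1-\delta$. Every $\ell$ falls under at least one of the following four cases.

First, let $\ell=L$ or $X_\ell<\delta$. Then $\Phi_\ell\le e^{W(\delta)/\theta}$, where for $\ell=L$ we use $L\eta\ge W(1)$. Hence $E\Phi_\ell'\le Ae^{W(\delta)/\theta}$.

Second, let $\ell<L$ and $X_{\ell+1}-X_\ell>\gamma$. Then $W(X_{\ell+1})-W(X_\ell)\ge2\eta$. Hence $E\Phi_\ell'\le Ae^{-\eta/\theta}\Phi_{\ell+1}$.

Third, let $\ell<L$, $X_{\ell+1}-X_\ell\le\gamma$, and $\delta\le X_\ell\le1-\delta_1$. Let $\omega_j$ be the indicator of $s_j\le\ell+1$. These indicators are independent, and their means average to $X_{\ell+1}$. By Lemma 12(a), $Y_\ell\le Y(\omega)$. Lemma 13 and (9) give
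$$E\exp\bigl(q(X_\ell)(Y_\ell-nX_\ell)\bigr)\le1-2c.\tag{11}$$

Fourth, let $\ell<L$ and $X_\ell>1-\delta_1$. By Lemma 12(b), $Y_\ell\le n-1$ unless $s=\mathbf 0$. The event $s=\mathbf 0$ has probability at most $X_0^n\le1-\delta$. Thus $E[Y_\ell-nX_\ell]\le-\delta/2$. Write $q=q(X_\ell)\le\delta/(4n^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the left side of (11) is at most
$$1-q\delta/2+q^2n^2\le1-q\delta/4\le1-2c .$$
So (11) holds in this case too.

For small $\theta$, (10) and (11) give $E\Phi_\ell'\le(1-c)\Phi_\ell$ in the last two cases. For small $\theta$ we also have $Ae^{-\eta/\theta}\le c$. Summing over $\ell$ yields
$$E\Phi'\le(1-c)\Phi+c\Phi+(L+1)Ae^{W(\delta)/\theta}=\Phi+(L+1)Ae^{W(\delta)/\theta}.\tag{12}$$

*Step 4: conclusion.* Let $\tau$ be the first period in which $X_0>1-\delta$. By Lemma 12(c) and (2),
$$\tau\le T+\lceil\theta^{-1}\log(1/\delta)\rceil,\tag{13}$$
so $\tau$ has finite mean. Initially $X_\ell=0$ for all $\ell<L$, and hence $\Phi\le L+1$. At time $\tau$ we have $\Phi\ge\Phi_0\ge e^{W(1-\delta)/\theta}$. For fixed $\theta$ the function $\Phi$ is bounded, so optional stopping applied to (12) gives
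$$e^{W(1-\delta)/\theta}\le L+1+(L+1)Ae^{W(\delta)/\theta}E[\tau].$$
Therefore
$$\liminf_{\theta\to0}\theta\log E[\tau]\ge W(1-\delta)-W(\delta)\ge\kappa_n-\varepsilon>0 .$$
By (13), the same bound holds for $E[T]$. $\square$

**Remark.** The proof bounds the time needed merely to come near the equilibrium. The delay is therefore not caused by the requirement in Definition 1 that play stay there forever. Moreover, small changes in payoffs leave the best replies of $\Gamma_{n,L}$ unchanged, so Theorem 14 holds on an open set of games.

## 6 Conclusion

We have turned the convergence theorem of KDV into sharp estimates of the absorption time for small step sizes. In a fixed two-player game the expected time is $O(\theta^{-2})$, and the coefficient of $\theta^{-2}$ depends only on the probabilities with which the minimal curb sets are selected. With $n\ge3$ players the expected time can be exponential in $1/\theta$, and the supremum of the exponent over all finite games is exactly $\kappa_n$.

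For three or more players these are worst-case results. We have not determined the exponent of each individual game. Our lower bound approaches $\kappa_n$ by increasing the number of strategies, and it remains open whether any single finite game attains this value.

## Appendix

**Proof of Lemma 9.** Fix $0<x<1$. Since $Y$ is not constant under $\mu_x$, the function $H(x,\cdot)$ is strictly convex. It satisfies $H(x,0)=0$ and $\partial_pH(x,0)=n(x^{n-1}-x)<0$. From $M(x,p)>x^ne^{np}$ we get
$$H(x,p)>n\bigl(\log x+p(1-x)\bigr).$$
Hence there is exactly one positive zero $p_n(x)$, and
$$p_n(x)<\bar p(x):=\frac{\log(1/x)}{1-x}.$$
Strict convexity gives the assertions about signs, and the implicit function theorem gives continuity of $p_n$. Since $\int_0^1\bar p=\sum_{j\ge1}j^{-2}=\pi^2/6$, we have $0<\kappa_n<n\pi^2/6$.

For fixed $0<p<\bar p(x)$,
$$e^{H(x,p)}\le e^{-npx}+nx^{n-1}e^p+\bigl(xe^{p(1-x)}\bigr)^n\longrightarrow0\qquad\text{as }n\to\infty .$$
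So $p_n(x)>p$ for large $n$. Thus $p_n\to\bar p$ pointwise, and dominated convergence gives $\kappa_n/n\to\pi^2/6$. $\square$
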